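\documentclass[reqno,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dee}{\,\mathrm{d}}

\begin{document}

\title[Fisher distance bounds for heavy-tailed posteriors]{Sharp Fisher distance bounds on the Wasserstein error of approximations to heavy-tailed posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Fisher distance from an approximation to a posterior distribution can be evaluated without the marginal likelihood.
For a strongly log-concave posterior it bounds the Wasserstein distance, and hence the errors in means and uncertainties.
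A bound of this form forces Gaussian tails, and heavier tails have been expected to permit only much weaker guarantees.
We show that reweighting the Fisher distance removes the obstacle.
If the posterior on $\R^d$ is proportional to $V^{-\beta}$, where $V$ is $\alpha$-strongly convex and $\beta\ge d+1$, then the 2-Wasserstein error of every approximation is at most its $V$-weighted Fisher distance divided by $\alpha(\beta-1-d/2)$.
The constant is optimal for all $\alpha$, $\beta$, and $d$, and no finite constant exists when $\beta<d-1$.
The proof extends the HWI inequality of Otto and Villani to tails ranging from Gaussian to polynomial.
Without any convexity, we characterize the posteriors for which some weighted Fisher distance bounds the $p$-Wasserstein distance, and we find the optimal growth of the weight.
For logistic regression, our inequality replaces the curvature of the prior by the curvature at the posterior mode, which is larger by a factor of the order of the sample size.
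\end{abstract}

\maketitle

\section{Introduction}

A Bayesian analysis usually ends with a report of posterior means and uncertainties.
When these come from a Laplace or variational approximation, the analyst needs a bound on their error that can be evaluated from what is at hand: draws from the approximation and the unnormalized posterior density.
\citet{H18} proposed a route to such bounds.
The 2-Wasserstein distance controls the summaries of interest, and it is in turn controlled by a Fisher distance, which compares gradients of log densities.
If the negative log posterior is $\alpha$-strongly convex, the constant in the second step is $1/\alpha$ \citep[see also][]{OV00,BGG12}.

The convexity assumption limits this route in two ways.
First, it excludes every posterior with tails heavier than Gaussian, such as those obtained by integrating out an unknown scale.
\citet[Section~7]{H18} raised the problem of relaxing the tail requirement, and predicted that doing so would cost either much weaker bounds or further restrictive conditions.
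Second, $\alpha$ is the smallest curvature anywhere in the parameter space.
In logistic regression it is set by the prior, however many observations there are.

We address both limitations by inserting a weight in the Fisher distance.
Our main results, Theorems~\ref{thm:power} and~\ref{thm:hwi}, take the weight to be a function of the unnormalized posterior density.
They require only that a suitable increasing transformation of the negative log posterior be strongly convex.
The bounds are linear in the Fisher distance, place no shape or moment restriction on the approximation, and involve only an expectation under the approximation.
Their constants are explicit, and for polynomial tails they are exactly optimal.
We then drop convexity and give a necessary and sufficient condition for any weight to work (Theorem~\ref{thm:iff}), along with the optimal growth of the weight for a given tail (Theorem~\ref{thm:tails}).
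We apply the explicit bounds to logistic regression and to regression with an unknown scale.

The closest earlier work is as follows.
\citet{LRS17} bound the 1-Wasserstein distance on the line by a score difference weighted with the Stein kernel.
\citet{GDVM19} treat multivariate targets by coupling diffusions with nonconstant coefficients.
\citet{HFBE23} use such a coupling for densities $V^{-\beta}$, under an additional bound on $|\nabla V|^2/V$.
We need no such bound, and none holds in our application to logistic regression.
Weighted variance and covariance inequalities for the same densities are due to \citet{BL09} and \citet{N19}; they do not concern the Euclidean Wasserstein distance.
\citet{AGK04} and \citet{OT11} prove transport inequalities that cover polynomial tails.
Their Fisher information, however, compares gradients of \emph{powers} of the normalized densities, so evaluating it requires the marginal likelihood.
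Finally, \citet{H20} bound Wasserstein distances under polynomial tails using R\'enyi divergences and higher moments in place of scores.

\section{Preliminaries}

The posterior $\Pi$ has density $\pi\propto e^{-U}$ on $\R^d$, where $U:\R^d\to\R$ is locally Lipschitz.
An \emph{approximation} is any probability measure $\eta$ with a positive, locally Lipschitz density $q$.
We write
\[
h=q/\pi,\qquad s=\nabla\log h=\nabla\log q+\nabla U .
\]
The score difference $s$ does not involve the marginal likelihood.
We write $|\cdot|$ for the Euclidean norm, $\Pi(f)=\int f\dee\Pi$, and $\|\cdot\|_p$ for the norm of $L^p(\Pi)$.
The exponent conjugate to $p\in[1,\infty)$ is $p'$.
A function $V$ is $\alpha$-strongly convex if $\alpha>0$ and $V(\theta)-\alpha|\theta|^2/2$ is convex.

The $p$-Wasserstein distance $\W_p(\eta,\Pi)$ is the infimum of $\{E(|X-Y|^p)\}^{1/p}$ over couplings of $X\sim\eta$ and $Y\sim\Pi$.
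A bound on $\W_2$ gives bounds on $\W_1$ and on the errors in means, mean absolute deviations, standard deviations, and covariances \citep[Theorem~4.1]{H18}.

\begin{definition}
A \emph{weight} is a locally bounded Borel function $\omega:\R^d\to(0,\infty)$.
The \emph{$\omega$-weighted Fisher distance} is
\[
D_{p,\omega}(\eta,\Pi)=\Big(\int\omega^p|s|^p\dee\eta\Big)^{1/p}.
\]
\end{definition}

This is the $(p,\nu)$-Fisher distance of \citet{H18} with $\dee\nu=\omega^p\dee\eta$.
Whenever $\omega$ can be evaluated, the distance can be estimated by simple Monte Carlo under $\eta$.

\section{The unweighted Fisher distance}

If $U$ is smooth and $\alpha$-strongly convex, then \citep[Theorem~5.2]{H18}
\begin{equation}\label{eq:classical}
\W_2(\eta,\Pi)\le\alpha^{-1}D_{2,1}(\eta,\Pi).
\end{equation}
An inequality of this form, with any constant, implies that $\Pi$ has Gaussian tails \citep{GLWW09}.
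Two examples show that neither limitation described above can be removed by a better proof.

\begin{proposition}\label{prop:unweighted}
(A) Let $\eta=N(0,1)$ and let $\Pi$ be the standard $t$-distribution with $k>2$ degrees of freedom.
Then $D_{2,1}(\eta,\Pi)\le10^{1/2}/k$, but $\W_2(\eta,\Pi)\to\infty$ as $k\downarrow2$.

(B) Let $\Pi$ be a logistic regression posterior under the prior $N(0,I_d)$.
For every data set, the smallest $C$ such that $\W_2(\eta,\Pi)\le CD_{2,1}(\eta,\Pi)$ for all $\eta$ is $C=1$.
\end{proposition}

Part (A) is the example that \citet{H18} use against the Kullback--Leibler divergence.
The Fisher distance fails on it too, once the expectation is taken under the approximation.
In part (B), the posterior variance is typically of order $1/n$ with $n$ observations, and we would like a constant of that order.

\section{Wasserstein distance bounds via weighted Fisher distances}

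We start with polynomial tails.

\begin{theorem}\label{thm:power}
Assume that $\pi\propto V^{-\beta}$, where $V:\R^d\to(0,\infty)$ is $\alpha$-strongly convex and $\beta\ge d+1$.
Then for every approximation $\eta$,
\begin{equation}\label{eq:power}
\W_2(\eta,\Pi)\le\frac{D_{2,V}(\eta,\Pi)}{\alpha(\beta-1-d/2)}.
\end{equation}
\end{theorem}

No upper bound on $V$ or its derivatives is assumed.
Multiplying $V$ by a constant leaves \eqref{eq:power} unchanged, so the marginal likelihood is not needed.
Since every positive density can be written as $V^{-\beta}$, the theorem is also informative for light tails.

\begin{corollary}\label{cor:hessian}
Assume that $U$ is twice continuously differentiable with minimum $U_\star$, and that for some $\alpha>0$ and $\beta\ge d+1$,
\begin{equation}\label{eq:hessian}
\nabla^2U+\beta^{-1}\nabla U\nabla U^\top\succeq\alpha\,e^{-(U-U_\star)/\beta}I_d .
\end{equation}
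Then, with $\omega=e^{(U-U_\star)/\beta}$, every approximation $\eta$ satisfies
\[
\W_2(\eta,\Pi)\le\frac{\beta}{\beta-1-d/2}\,\alpha^{-1}D_{2,\omega}(\eta,\Pi).
\]
\end{corollary}
\begin{proof}
Condition \eqref{eq:hessian} says that $\nabla^2\omega\succeq(\alpha/\beta)I_d$. Apply Theorem~\ref{thm:power} with $V=\omega$.
\end{proof}

\begin{remark}
Condition \eqref{eq:hessian} asks for little curvature where the posterior density is small.
For example, it holds if $U$ is $\alpha_0$-strongly convex, $\alpha_0\le\alpha$, and $\nabla^2U\succeq\alpha I_d$ on the highest density region $\{U\le U_\star+\beta\log(\alpha/\alpha_0)\}$.
The weight is moderate in the bulk of a log-concave posterior, because $\Pi(U)-U_\star\le d$ and so $\Pi(\log\omega)<1$.
\end{remark}

Both \eqref{eq:classical} and Theorem~\ref{thm:power} are cases of the next result, in which the weight is a general function of $U$.
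For $N\ge1$, define the nonnegative function
\[
\varphi_N(t)=1+(N-1)t-Nt^{1-1/N}\qquad(t>0).
\]
Thus $\varphi_2(t)=(1-t^{1/2})^2$, and $\varphi_N(t)\to t\log t-t+1$ as $N\to\infty$.

\begin{theorem}\label{thm:hwi}
Let $w$ be a positive, continuously differentiable function on the range of $U$ such that $w'\le w/\beta$ for some $\beta\in[d+1,\infty)$.
Let $\Psi$ be an antiderivative of $w-w'$, and assume that $\Psi\circ U$ is $\alpha$-strongly convex.
Put $\omega=w\circ U$.
Let $\eta$ be an approximation with $D=D_{2,\omega}(\eta,\Pi)<\infty$, and write $W=\W_2(\eta,\Pi)$.

(A) We have $W\le2D/\alpha$ and
\begin{equation}\label{eq:hwi}
\int\omega\,\varphi_{\beta-d}(h)\dee\Pi\le WD-\frac{\alpha}{2}W^2 .
\end{equation}

(B) If in addition $w$ is nondecreasing, then
\[
W\le\frac{\beta-1}{\beta-1-d/2}\,\alpha^{-1}D .
\]
\end{theorem}

The first factor in part (B) lies between 1 and 2 in every dimension.
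Taking $w=1$ and letting $\beta\to\infty$, part (B) becomes \eqref{eq:classical}, and \eqref{eq:hwi} becomes the HWI inequality of \citet{OV00}.
Taking $w(u)=e^{u/\beta}$ gives Theorem~\ref{thm:power}.
Exponential tails lie in between.
If $U\ge0$ is convex and $U^2/2$ is $\alpha$-strongly convex, as when $U(\theta)=|\theta|$, then $w(u)=u+d+1$ gives $\Psi\circ U=U^2/2+dU$, and so
\[
\W_2(\eta,\Pi)\le2\alpha^{-1}D_{2,\,U+d+1}(\eta,\Pi).
\]

The proof begins with the optimal transport argument of \citet{CE02}.
In that argument, a logarithm turns the Jacobian of the transport map into a relative entropy.
A nonconstant weight destroys this step.
We use instead that the weight has the same mean whether $\eta$ is carried to $\Pi$ by the transport map or by importance reweighting.
After one expression for this mean is exchanged for the other, the remainder is nonnegative pointwise, by an arithmetic--geometric mean inequality with coefficients $d$, $1$, and $\beta-d-1$.

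\subsection{Tightness of the weighted bounds}

The constant in Theorem~\ref{thm:power} cannot be improved, and the threshold $d+1$ cannot be lowered by more than two.

\begin{proposition}\label{prop:sharp}
(A) Let $V(\theta)=1+\alpha|\theta|^2/2$ and $\beta>1+d/2$, so that $\pi\propto V^{-\beta}$ is a multivariate $t$ density with finite variance.
Then \eqref{eq:power} holds for every $\eta$, and it fails for some $\eta$ if its right-hand side is multiplied by any number less than one.

(B) Let $d/2<\beta<d-1$.
For every $C<\infty$ there exist a $1$-strongly convex $V>0$ and an approximation $\eta$ such that $\W_2(\eta,\Pi)>CD_{2,V}(\eta,\Pi)$, where $\pi\propto V^{-\beta}$.
\end{proposition}

Consider again the example in Proposition~\ref{prop:unweighted}(A).
Here $V(\theta)=1+\theta^2/k$, $\alpha=2/k$, $\beta=(k+1)/2$, and $V(\theta)s(\theta)=\theta(1-\theta^2)/k$.
Three Gaussian moments give
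\[
\W_2(\eta,\Pi)^2\le10/(k-2)^2\qquad(k>2).
\]
The bound diverges exactly when the posterior variance does.
For large $k$ it agrees with the bound $10/(k^2+k-6)$ of \citet[Proposition~5.9]{H18}, which requires an expectation under the posterior itself.

\subsection{Strong convergence and credible sets}

The left-hand side of \eqref{eq:hwi} controls the total variation distance $d_{\mathrm{TV}}(\eta,\Pi)=\sup_A|\eta(A)-\Pi(A)|$, and with it the error in the probability of every credible set.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:hwi}(B) with $\beta\ge d+2$,
\[
d_{\mathrm{TV}}(\eta,\Pi)\le(2\alpha\inf\omega)^{-1/2}D_{2,\omega}(\eta,\Pi).
\]
\end{corollary}
\begin{proof}
The hypotheses remain true with $d+2$ in place of $\beta$.
Then \eqref{eq:hwi} gives $\int\omega(1-h^{1/2})^2\dee\Pi\le D^2/(2\alpha)$.
By the Cauchy--Schwarz inequality, $d_{\mathrm{TV}}(\eta,\Pi)\le\|1-h^{1/2}\|_2$.
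\end{proof}

\section{Posteriors without convexity}

We now allow any number of modes and any $p$, at the price of constants that are no longer explicit.
The first result determines exactly when a weighted bound is available.

\begin{theorem}\label{thm:iff}
Fix $p\in[1,\infty)$.
There is a weight $\omega$ such that $\W_p(\eta,\Pi)\le D_{p,\omega}(\eta,\Pi)$ for every approximation $\eta$ if and only if, for some $C<\infty$,
\begin{equation}\label{eq:criterion}
\|f-\Pi(f)\|_1\le C\|\nabla f\|_{p'}\qquad\text{for all bounded Lipschitz }f.
\end{equation}
\end{theorem}

\begin{remark}
For $p=1$, condition \eqref{eq:criterion} says only that the posterior has a mean.
For $p>1$ it implies a finite $p$th moment, and it also excludes very deep valleys far out in the tails.
When $d=1$, with distribution function $F$ and median $m$, we have $\|f-f(m)\|_1\le\int|f'|\min(F,1-F)\dee\theta$, with equality for monotone $f$.
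So for $p>1$ the condition reads $\int\min(F,1-F)^p\pi^{1-p}\dee\theta<\infty$.
\end{remark}

The second result identifies the weight from the decay of the tails.
Let $\ell(\theta)=(1+|\theta|^2)^{1/2}$.

\begin{theorem}\label{thm:tails}
Fix $p\in[1,\infty)$ and $\gamma\ge0$.
Assume that $\theta^\top\nabla U(\theta)\ge\kappa|\theta|^\gamma$ almost everywhere outside some ball, where $\kappa>0$ if $\gamma>0$, and $\kappa>d+p$ if $\gamma=0$.

(A) There is $C<\infty$, depending on $\Pi$, $p$, and $\gamma$, such that every approximation $\eta$ satisfies
\[
\W_p(\eta,\Pi)\le CD_{p,\omega}(\eta,\Pi),\qquad\omega=\ell^{\,2-\gamma}.
\]

(B) If also $|\nabla U(\theta)|=O(|\theta|^{\gamma-1})$ as $|\theta|\to\infty$, then no such constant exists for any weight with $\omega(\theta)=o(|\theta|^{2-\gamma})$.
\end{theorem}

The case $\gamma=2$ needs no weight; compare \citet[Theorem~5.3]{H18} and \citet{Liu15}.
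Exponential tails need a linear weight, and polynomial tails a quadratic one.
The condition $\kappa>d+p$ is sharp, since a density with tail $|\theta|^{-d-p}$ has no $p$th moment.

\section{Applications}

\subsection{Logistic regression and the Laplace approximation}

Suppose that $U$ is convex and three times continuously differentiable, with a positive definite Hessian $H$ at its minimizer $\theta^\star$.
We work in the coordinates $H^{1/2}(\theta-\theta^\star)$.
In these coordinates the minimizer is $0$, $\nabla^2U(0)=I_d$, and the Laplace approximation is $N(0,I_d)$.
We use the self-concordance condition of \citet{B10}:
\begin{equation}\label{eq:sc}
|\nabla^3U(\theta)[u,v,v]|\le R|u|\,v^\top\nabla^2U(\theta)v\qquad(\theta,u,v\in\R^d).
\end{equation}

\begin{proposition}\label{prop:laplace}
Assume \eqref{eq:sc} with $R>0$, and let $d+1\le\beta\le R^{-2}$.
Put $\omega=e^{\{U-U(0)\}/\beta}$ and $K=\beta e^{\beta R^2}/(\beta-1-d/2)$.
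Then every approximation $\eta$ satisfies
\begin{equation}\label{eq:glm}
\W_2(\eta,\Pi)\le KD_{2,\omega}(\eta,\Pi).
\end{equation}
If moreover $\nabla^2U\preceq LI_d$ and $\beta>2L$, then
\[
\W_2\{N(0,I_d),\Pi\}\le\tfrac12K(d+1)RL\,(1-2L/\beta)^{-(d+4)/4}.
\]
\end{proposition}

For logistic regression with covariates $z_1,\dots,z_n$ and a Gaussian prior with precision $P$, we may take $R=\max_i|H^{-1/2}z_i|$, and $L$ equal to the largest eigenvalue of $H^{-1}(P+\sum_iz_iz_i^\top/4)$.
Both are computed from the data and the mode.

Suppose that $d$ is fixed, the covariates are bounded, and the eigenvalues of $H$ are of order $n$.
Then $R=O(n^{-1/2})$ and $L=O(1)$.
With $\beta=1/R$, we have $K\to1$, and $\omega\to1$ uniformly on bounded sets.
Thus \eqref{eq:glm} behaves as \eqref{eq:classical} would if the curvature at the mode held everywhere.

In the original coordinates, the bound on the Laplace error is $O(n^{-1})$, whereas the computable bound of \citet[Proposition~6.1]{H18} is of order one.
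Bounds tailored to the Laplace approximation are now well developed \citep{D19,KGB22,KK26}.
The advantage of \eqref{eq:glm} is that the same inequality applies to a variational approximation, a skew correction, or a coreset posterior.

\subsection{Regression with an unknown scale}

Let $y_i=z_i^\top\theta+\sigma\epsilon_i$ $(i=1,\dots,n)$, where the independent errors have density proportional to $e^{-\varrho}$.
Take $\varrho(t)=\tau t^2$ for $t\ge0$ and $\varrho(t)=(1-\tau)t^2$ for $t<0$, with $0<\tau<1$, as in expectile regression.
Place a flat prior on $\theta$, and a gamma prior with shape $a$ and rate $b$ on $\sigma^{-2}$.
The marginal posterior of $\theta$ is proportional to $V^{-\beta}$, where
\[
V(\theta)=b+\sum_{i=1}^n\varrho(y_i-z_i^\top\theta),\qquad\beta=a+n/2 .
\]
It has polynomial tails, so no unweighted bound holds.
Suppose that the smallest eigenvalue $\lambda$ of $\sum_iz_iz_i^\top$ is positive.
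Then $V$ is $2\lambda\min(\tau,1-\tau)$-strongly convex.
As soon as $n+2a\ge2d+2$, Theorem~\ref{thm:power} gives
\[
\W_2(\eta,\Pi)\le\frac{D_{2,V}(\eta,\Pi)}{\lambda\min(\tau,1-\tau)(n+2a-d-2)}
\]
for every approximation $\eta$.

\section{Discussion}

Gaussian tails are needed for Fisher distance bounds only when the score difference is left unweighted.
With a weight, the bound remains linear for polynomial tails, and under the convexity condition of Theorem~\ref{thm:hwi} its constant is at most $2/\alpha$.
The weight does have a cost.
The distance may be infinite if the approximation has much heavier tails than the posterior, and our results do not quantify the Monte Carlo error of estimating it.

Two questions remain open.
We do not know the best constant in Theorem~\ref{thm:power} for general $V$ when $d-1\le\beta<d+1$.
Also, our explicit constants are for $p=2$.
The calculation behind Proposition~\ref{prop:sharp}(A) suggests $1/[\alpha\{\beta-(d+p)/2\}]$ for other $p$ and sufficiently large $\beta$, but we have not proved this.

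\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition~\ref{prop:unweighted}}

In the appendices, $x$ and $y$ denote points of $\R^d$.
The letters $c$ and $C$ denote positive constants that may change from line to line.

(A) We have $s(x)=x(1-x^2)/(k+x^2)$ and $\int x^2(1-x^2)^2\dee\eta=10$.
The variance $k/(k-2)$ of $\Pi$ diverges as $k\downarrow2$, and hence so does $\W_2(\eta,\Pi)$.

(B) Here $U(x)=|x|^2/2+G(x)$, where $G$ is convex with bounded gradient.
So $C\le1$ by \eqref{eq:classical}.
For $\eta=N(m,I_d)$ we have $s=m+\nabla G$.
Both $D_{2,1}(\eta,\Pi)$ and $\W_2(\eta,\Pi)$ therefore equal $|m|+O(1)$ as $|m|\to\infty$.

\section{Proofs of Theorems~\ref{thm:power} and~\ref{thm:hwi}}\label{app:main}

Theorem~\ref{thm:power} is Theorem~\ref{thm:hwi}(B) with $U=\beta\log V$ and $w(u)=e^{u/\beta}$.
Indeed, then $\omega=V$, and $\Psi\circ U=(\beta-1)V$ is $(\beta-1)\alpha$-strongly convex.
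We now prove Theorem~\ref{thm:hwi}, writing $\Phi=\Psi\circ U$.

\subsection*{Integrability}
We claim that
\begin{equation}\label{eq:integrable}
\int(\omega+|\Phi|+|x|^2)\dee\Pi<\infty,\qquad
\lim_{\rho\to\infty}\rho^{-2}\int_{\rho\le|x|\le2\rho}\omega^2\dee\Pi=0 .
\end{equation}
Since $\Psi'\ge(1-1/\beta)w>0$, the minimizer $x_\star$ of $\Phi$ also minimizes $U$.
Put $E=e^{\{U-U(x_\star)\}/\beta}\ge1$.
From $w'\le w/\beta$ we get $\omega\le CE$, and
\[
\frac\alpha2|x-x_\star|^2\le\Phi(x)-\Phi(x_\star)
=\int_{U(x_\star)}^{U(x)}w(t)\dee t-\omega(x)+\omega(x_\star)\le CE(x).
\]
Hence $E\ge c\,\ell^2$.
Because $\pi\propto E^{-\beta}$ and $\beta\ge2$, it follows that $E\pi\le C\ell^{\,2-2\beta}$ and $\omega^2\pi\le C\ell^{\,4-2\beta}$.
Both claims follow, since $2\beta>d+2$.

\subsection*{Integration by parts along the optimal map}
We use the following facts, due to Brenier and McCann \citep[Theorems~2.12 and~4.8]{V03}.
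Let $\xi$ and $\xi'$ be probability measures with finite second moments and positive densities, denoted by the same letters.
There is a convex $\psi:\R^d\to\R$ such that $T=\nabla\psi$ pushes $\xi$ to $\xi'$ and $\int|x-T(x)|^2\dee\xi=\W_2(\xi,\xi')^2$.
The corresponding map from $\xi'$ to $\xi$ is almost everywhere the inverse of $T$.
The Alexandrov Hessian satisfies $\det\nabla^2\psi(x)=\xi(x)/\xi'\{T(x)\}$ almost everywhere.
We also use that the distributional Laplacian of a convex function is a nonnegative measure whose absolutely continuous part has density $\operatorname{tr}\nabla^2\psi$.

\begin{lemma}\label{lem:ibp}
Assume \eqref{eq:integrable}.
Let $\xi=g\Pi$ and $\xi'=g'\Pi$ be probability measures, with $g$ and $g'$ bounded away from zero and infinity.
Let $g$ be locally Lipschitz, with $D_{2,\omega}(\xi,\Pi)<\infty$.
With $T$ as above and $J=(\xi/\xi'\circ T)^{1/d}$,
\[
\frac\alpha2\W_2(\xi,\xi')^2+\int\{d\,\omega\,(J-1)+\Phi-\Phi\circ T\}\dee\xi
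\le\W_2(\xi,\xi')\,D_{2,\omega}(\xi,\Pi).
\]
\end{lemma}
\begin{proof}
Put $v(x)=x-T(x)$.
For every compactly supported Lipschitz $\zeta\ge0$,
\[
\int(\operatorname{tr}\nabla^2\psi-d)\,\zeta\dee x\le\int v^\top\nabla\zeta\dee x .
\]
Take $\zeta=\chi_\rho\,\omega\pi g$, where $\chi_\rho(x)=\min\{1,(2-|x|/\rho)_+\}$.
The definition of $\Psi$ gives $\nabla(\omega\pi)=-\pi\nabla\Phi$ almost everywhere, so
\begin{multline}\label{eq:cutoff}
\int\chi_\rho\{\omega(\operatorname{tr}\nabla^2\psi-d)+v^\top\nabla\Phi\}\dee\xi\\
\le\int\chi_\rho\,\omega\,v^\top\nabla\log g\dee\xi+\int\omega\,v^\top\nabla\chi_\rho\dee\xi .
\end{multline}
By the Cauchy--Schwarz inequality, the first term on the right is at most $\W_2(\xi,\xi')D_{2,\omega}(\xi,\Pi)$.
By the same inequality and \eqref{eq:integrable}, the second tends to zero as $\rho\to\infty$.

On the left, the arithmetic--geometric mean inequality gives $\operatorname{tr}\nabla^2\psi\ge dJ$, and strong convexity gives
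\[
v^\top\nabla\Phi\ge\Phi-\Phi\circ T+\alpha|v|^2/2 .
\]
The functions $\omega$, $\Phi$, $\Phi\circ T$, and $|v|^2$ are $\xi$-integrable, and $\omega J\ge0$.
We may therefore insert these lower bounds in \eqref{eq:cutoff} and let $\rho\to\infty$.
\end{proof}

\subsection*{Bounded density ratios}
Assume first that $h$ is bounded away from zero and infinity.
Let $T$ be the optimal map from $\eta$ to $\Pi$, and define the following functions of $x$:
\[
u=U(x),\qquad\tilde u=U\{T(x)\},\qquad J=[q(x)/\pi\{T(x)\}]^{1/d},\qquad r=e^{(\tilde u-u)/\beta}.
\]
They are related by
\begin{equation}\label{eq:relation}
r^\beta=J^dh^{-1}.
\end{equation}
Apply Lemma~\ref{lem:ibp} to $(\xi,\xi')=(\eta,\Pi)$, and then to $(\Pi,\eta)$.
After the change of variables $y=T(x)$ in the second case, we obtain
\begin{align}
\frac\alpha2W^2+\int\{d\,w(u)(J-1)+\Psi(u)-\Psi(\tilde u)\}\dee\eta&\le WD,\label{eq:forward}\\
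\frac\alpha2W^2+\int\{d\,w(\tilde u)(J^{-1}-1)+\Psi(\tilde u)-\Psi(u)\}\dee\eta&\le0.\label{eq:reverse}
\end{align}

Let $\mathcal I$ denote the integral in \eqref{eq:forward}.
We have $\Psi(u)-\Psi(\tilde u)=w(\tilde u)-w(u)-\int_u^{\tilde u}w(t)\dee t$.
The key step is to replace $w(\tilde u)$ using
\[
\int w(\tilde u)\dee\eta=\int\omega\dee\Pi=\int w(u)h^{-1}\dee\eta .
\]
This gives
\[
\mathcal I=\int\Big\{w(u)(dJ+h^{-1}-d-1)-\int_u^{\tilde u}w(t)\dee t\Big\}\dee\eta .
\]
Since $w(t)e^{-t/\beta}$ is nonincreasing, $\int_u^{\tilde u}w(t)\dee t\le\beta w(u)(r-1)$ for either order of $u$ and $\tilde u$.
Writing $m=\beta-d-1\ge0$, we conclude that
\begin{equation}\label{eq:remainder}
\mathcal I\ge\int w(u)\,\Gamma\dee\eta,\qquad\Gamma=dJ+h^{-1}+m-\beta r .
\end{equation}
We bound $\Gamma$ from below in two ways.

For part (A), let $N=\beta-d$.
By \eqref{eq:relation}, $r=J^{d/\beta}(h^{-1/N})^{N/\beta}$, so $\beta r\le dJ+Nh^{-1/N}$.
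Hence
\[
\Gamma\ge h^{-1}+N-1-Nh^{-1/N}=\varphi_N(h)/h .
\]
Together with \eqref{eq:forward} and \eqref{eq:remainder}, this proves \eqref{eq:hwi}.
Since $\varphi_N\ge0$, it also proves $W\le2D/\alpha$.

For part (B), \eqref{eq:relation} and the arithmetic--geometric mean inequality give
\[
dJ+h^{-1}\ge(d+1)r^{\beta/(d+1)},\qquad
(d+1)r^{\beta/(d+1)}+2m\,r^{1/2}\ge(\beta+m)r .
\]
The second inequality uses $d+1+2m=\beta+m$.
It follows that $\Gamma\ge m(r^{1/2}-1)^2$.
When $w$ is nondecreasing, $w(\tilde u)/w(u)$ lies between $1$ and $r$.
So, with the finite quantity
\[
Q=\int\{w(\tilde u)^{1/2}-w(u)^{1/2}\}^2\dee\eta,
\]
inequalities \eqref{eq:forward} and \eqref{eq:remainder} give
\begin{equation}\label{eq:plus}
\frac\alpha2W^2+mQ\le WD .
\end{equation}
Next we add \eqref{eq:forward} and \eqref{eq:reverse}, as \citet{BGG12} do for a constant weight.
Since $w(u)J+w(\tilde u)J^{-1}\ge2\{w(u)w(\tilde u)\}^{1/2}$, the sum gives
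\begin{equation}\label{eq:minus}
\alpha W^2-dQ\le WD .
\end{equation}
Adding $d$ times \eqref{eq:plus} to $m$ times \eqref{eq:minus} eliminates $Q$, and leaves
\[
\alpha(\beta-1-d/2)W^2\le(\beta-1)WD .
\]
This is part (B).

\subsection*{General density ratios}
Let $h_j=c_j^{-1}\min\{j,\max(h,1/j)\}$, where $c_j$ makes $\eta_j=h_j\Pi$ a probability measure.
Then $c_j\to1$, $h_j\to h$ pointwise, $h_j\le(1+h)/c_j$, and $D_{2,\omega}(\eta_j,\Pi)^2\le D^2/c_j$.
Lower semicontinuity of $\W_2$ extends both bounds on $W$ to $\eta$.
In particular, $\eta$ has a finite second moment.
Dominated convergence now gives $\W_2(\eta_j,\eta)\to0$, and \eqref{eq:hwi} follows from Fatou's lemma.

\section{Proof of Proposition~\ref{prop:sharp}}

We need the linearized form of a weighted bound, obtained as in \citet{OV00}.

\begin{lemma}\label{lem:linear}
Suppose that $\W_p(\eta,\Pi)\le D_{p,\omega}(\eta,\Pi)$ for every approximation $\eta$.
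Let $f$ and $g$ be bounded and Lipschitz, with $g$ constant outside a ball.
Then
\[
|\Pi(fg)-\Pi(f)\Pi(g)|\le\|\nabla f\|_{p'}\|\omega\nabla g\|_p .
\]
\end{lemma}
\begin{proof}
We may assume that $\Pi(g)=0$.
For small $t>0$, the approximation $\eta_t=(1+tg)\Pi$ satisfies $\W_p(\eta_t,\Pi)\le t\|\omega\nabla g\|_p+O(t^2)$.
If $p=1$, the claim follows from $t|\Pi(fg)|\le\|\nabla f\|_\infty\W_1(\eta_t,\Pi)$.

If $p>1$, we may assume by mollification that $f$ has bounded second derivatives.
With $a=\min(p,2)>1$, we then have $|f(y)-f(x)|\le|\nabla f(x)||y-x|+C|y-x|^a$.
Integrating against an optimal coupling gives
\[
t|\Pi(fg)|\le\|\nabla f\|_{p'}\W_p(\eta_t,\Pi)+O(t^a).
\]
Divide by $t$ and let $t\to0$.
\end{proof}

(A) Take $U=\beta\log V$, $\omega=V$, and $\Phi=(\beta-1)V$.
For this quadratic $V$, condition \eqref{eq:integrable} holds whenever $\beta>1+d/2$.
The derivation of \eqref{eq:minus} used no other restriction on $\beta$.
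Hence $(\beta-1)\alpha W^2-dQ\le WD$ when $h$ is bounded away from zero and infinity.
The function $V^{1/2}$ is $(\alpha/2)^{1/2}$-Lipschitz, so $Q\le\alpha W^2/2$.
This gives \eqref{eq:power}, and the truncation in Appendix~\ref{app:main} extends it to all $\eta$.

For optimality, let $q\propto V^{-b}$ with $1+d/2<b<\beta$, and put $M_b=(\int|x|^2\dee\eta)^{1/2}$.
Then $V(x)s(x)=\alpha(\beta-b)x$, so $D_{2,V}(\eta,\Pi)=\alpha(\beta-b)M_b$.
The triangle inequality gives $\W_2(\eta,\Pi)\ge M_b-M_\beta$.
As $b\downarrow1+d/2$ we have $M_b\to\infty$, so the ratio $\W_2/D_{2,V}$ tends to $1/\{\alpha(\beta-1-d/2)\}$.

(B) For $L\ge3$, let
\[
V(x)=1+|x|^2/2+L(|x|-1)_+,\qquad f(x)=\min\{1,(|x|-2)_+\}.
\]
The function $V$ is $1$-strongly convex.
Since $\beta>d/2$, the integral of $V^{-\beta}$ is bounded away from zero and infinity, uniformly in $L$.
On $\{L\le|x|\le2L\}$ we have $V\le5L^2$.
Therefore
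\[
\Pi(f^2)-\Pi(f)^2\ge\Pi(|x|\le1)\,\Pi(|x|\ge3)\ge cL^{d-2\beta}.
\]
On $\{2\le|x|\le3\}$, which supports $\nabla f$, we have $L\le V\le4L$.
Therefore $\|\nabla f\|_2\|V\nabla f\|_2=O(L^{1-\beta})$.
By Lemma~\ref{lem:linear} with $g=f$, any constant that is valid for all $\eta$ is at least $cL^{d-1-\beta}$.
This diverges as $L\to\infty$.

\section{Proofs of Theorems~\ref{thm:iff} and~\ref{thm:tails}}

Constants here may depend on $\Pi$, $p$, and the weights, but not on $\eta$ or on test functions.
On a ball or cube $B$, the density $\pi$ is bounded away from zero and infinity.
So the usual local Poincar\'e inequality
\[
\|(f-f_B)1_B\|_r\le C_B\|1_B\nabla f\|_r\qquad(1\le r\le\infty)
\]
holds, where $f_B$ is the Lebesgue average of $f$ over $B$.

The first lemma is known \citep{P18,Le17}; we include a short proof.

\begin{lemma}\label{lem:dual}
Let $\xi$ be an absolutely continuous probability measure such that $|\xi(f)-\Pi(f)|\le A\|\nabla f\|_{p'}$ for all bounded Lipschitz $f$.
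Then $\W_p(\xi,\Pi)\le pA$.
\end{lemma}
\begin{proof}
For $p=1$ this is Kantorovich--Rubinstein duality.
For $p>1$, let $f_t(x)=\inf_y\{f(y)+|x-y|^p/(pt^{p-1})\}$ and $f_0=f$.
This function is bounded and Lipschitz in $(t,x)$, and $\partial_tf_t=-|\nabla f_t|^{p'}/p'$ almost everywhere.
Put $\xi_t=(1-t)^p\Pi+\{1-(1-t)^p\}\xi$ and $z_t=(1-t)^{p-1}\|\nabla f_t\|_{p'}$.
For almost every $t\in(0,1)$,
\[
\frac{\mathrm d}{\mathrm dt}\xi_t(f_t)\le pAz_t-z_t^{p'}/p'\le(pA)^p/p .
\]
Thus $\xi(f_1)-\Pi(f)\le(pA)^p/p$.
By Kantorovich duality, the supremum of the left-hand side over $f$ is $\W_p(\xi,\Pi)^p/p$.
\end{proof}

The next lemma splits the density ratio at a fixed level, a device that \citet{Liu15} uses for Gaussian tails.

\begin{lemma}\label{lem:sufficient}
Assume \eqref{eq:criterion}. Let $\omega$ and $\Lambda\ge\ell$ be weights with the following properties.
\begin{enumerate}
\item[(a)] Every bounded Lipschitz $f$ satisfies $\|\{f-\Pi(f)\}/\Lambda\|_{p'}\le C\|\nabla f\|_{p'}$.
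\item[(b)] Every locally Lipschitz $u$ can be written as $u_0+u_1+u_2$, where $u_0$ is constant and $\|u_1\|_\infty+\|\Lambda u_2\|_p\le C\|\omega\nabla u\|_p$.
\end{enumerate}
Then $\W_p(\eta,\Pi)\le CD_{p,\omega}(\eta,\Pi)$ for every approximation $\eta$.
\end{lemma}
\begin{proof}
First, $\|\ell\|_p<\infty$.
To see this, apply \eqref{eq:criterion} to $f=\min(|x|,\rho)^p$, which is at most one on the unit ball.
We get $\Pi(f)\le1+C\,\Pi(f)^{1/p'}$, so $\Pi(f)$ is bounded uniformly in $\rho$.

Let $u=h^{1/p}$ and $\delta=\|\omega\nabla u\|_p=D_{p,\omega}(\eta,\Pi)/p$, which we may assume is finite.
Decompose $u$ as in (b), and put $a=\max(u_0,0)$.
Since $u>0$, we have $|u-a|\le|u_1|+|u_2|$, and so $\|\ell(u-a)\|_p\le C\delta$.
Since $\|u\|_p=1$, it follows that $|a-1|\le C\delta$.
Hence $\|\ell(u-1)\|_p\le C\delta$.

Write $h=h_1+h_2$, with $h_1=\min(u,2)^p$ and $0\le h_2\le2^p|u-1|^p$.
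Let $\xi=\{h_1+\Pi(h_2)\}\Pi$.
Couple $\eta$ and $\xi$ by leaving $h_1\Pi$ in place and coupling the remainders independently.
As $|x-y|\le\ell(x)\ell(y)$, this gives
\[
\W_p(\eta,\xi)^p\le\Pi(\ell^ph_2)\,\Pi(\ell^p)\le C\delta^p .
\]
The map $t\mapsto\min(t,2)^p$ is Lipschitz on $[0,\infty)$.
So for bounded Lipschitz $f$,
\begin{align*}
|\xi(f)-\Pi(f)|
&=\Big|\int\{f-\Pi(f)\}\{h_1-\min(a,2)^p\}\dee\Pi\Big|\\
&\le C\int|f-\Pi(f)|\,(|u_1|+|u_2|)\dee\Pi\le C\delta\|\nabla f\|_{p'} .
\end{align*}
The last step uses \eqref{eq:criterion} for $u_1$, and H\"older's inequality with (a) for $u_2$.
Lemma~\ref{lem:dual} gives $\W_p(\xi,\Pi)\le C\delta$, and the triangle inequality completes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:iff}}
Suppose that a weight exists.
Let $g\ge0$ be Lipschitz and supported in the unit ball $B$, with $\Pi(g)=1$.
Lemma~\ref{lem:linear}, applied to $|f-f_B|$ and $g$, gives
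\[
\|f-f_B\|_1\le\Pi(g|f-f_B|)+C\|\nabla f\|_{p'} .
\]
The local Poincar\'e inequality bounds the first term on the right by $C\|\nabla f\|_{p'}$.
Since $\|f-\Pi(f)\|_1\le2\|f-f_B\|_1$, we obtain \eqref{eq:criterion}.

Conversely, assume \eqref{eq:criterion}.
Let $B_j$ be the open ball of radius $j$ about the origin.
The local Poincar\'e inequality and \eqref{eq:criterion} give constants $C_j$ such that $\|\{f-\Pi(f)\}1_{B_j}\|_{p'}\le C_j\|\nabla f\|_{p'}$.
Set $\Lambda=\max(1+j,2^jC_j)$ on $B_j\setminus B_{j-1}$ $(j\ge1)$.
Summing over $j$ proves (a).

For (b), tile $\R^d$ by the unit cubes $S_i=i+[0,1)^d$ $(i\in\mathbb Z^d)$, and let $\bar u$ equal $u_{S_i}$ on $S_i$.
Choose a weight $\omega\ge1/\pi$ such that $\omega\ge C_{S_i}\sup_{S_i}\Lambda$ on each $S_i$.
The local Poincar\'e inequalities give $\|\Lambda(u-\bar u)\|_p\le\|\omega\nabla u\|_p$.
If two cubes share a face, the averages of $u$ over them differ by at most the integral of $|\nabla u|$ over their union.
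Summing along a path of distinct cubes gives
\[
|u_{S_i}-u_{S_0}|\le2\int|\nabla u|\dee x\le2\|\omega\nabla u\|_p .
\]
So (b) holds with $u_0=u_{S_0}$, $u_1=\bar u-u_0$, and $u_2=u-\bar u$.
By Lemma~\ref{lem:sufficient}, a multiple of $\omega$ is the required weight.

\subsection*{Proof of Theorem~\ref{thm:tails}}
(A) We use a Lyapunov-type integration by parts \citep[compare][]{CGGR10}.
Fix $r\in[1,\infty)$ and $a\in\R$ such that $k=ar-\gamma\le p$.
For a sufficiently large ball $B$, the tail assumption gives, almost everywhere,
\[
-\pi^{-1}\operatorname{div}(\pi\ell^kx)
=\ell^k\big(x^\top\nabla U-d-k|x|^2/\ell^2\big)\ge c\,\ell^{ar}-C1_B .
\]
Let $f$ be locally Lipschitz.
Multiply by $|f-f_B|^r\pi$ and integrate over a ball $B_\rho\supset B$ centered at the origin.
The boundary term is nonpositive, because $\ell^kx$ points outward.
Hence
\[
c\int_{B_\rho}\ell^{ar}|f-f_B|^r\dee\Pi
\le C\int_B|f-f_B|^r\dee\Pi+r\int_{B_\rho}\ell^{k+1}|f-f_B|^{r-1}|\nabla f|\dee\Pi .
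\]
Note that $k+1=a(r-1)+(a+1-\gamma)$.
Apply the local Poincar\'e inequality to the first term on the right and, if $r>1$, Young's inequality to the second.
Letting $\rho\to\infty$, we obtain
\begin{equation}\label{eq:hardy}
\|\ell^a(f-f_B)\|_r\le C\|\ell^{\,a+1-\gamma}\nabla f\|_r .
\end{equation}
The same integration by parts, with $(r,a)=(p,1)$ and the constant $1$ in place of $f-f_B$, shows that $\|\ell\|_p<\infty$.

Take $\Lambda=\ell$ and $\omega=\ell^{\,2-\gamma}$.
With $(r,a)=(p,1)$, inequality \eqref{eq:hardy} is condition (b) of Lemma~\ref{lem:sufficient}, with $u_1=0$.
If $p>1$, then $(r,a)=(p',-1)$ gives $\|(f-f_B)/\ell\|_{p'}\le C\|\nabla f\|_{p'}$.
If $p=1$, this bound is immediate for Lipschitz $f$.
H\"older's inequality then gives
\[
|\Pi(f)-f_B|\le\|f-f_B\|_1\le C\|\ell\|_p\|\nabla f\|_{p'} .
\]
These bounds imply \eqref{eq:criterion} and condition (a), so Lemma~\ref{lem:sufficient} applies.

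(B) Let $\eta=N(0,\rho^2I_d)$, so that $s(x)=\nabla U(x)-x/\rho^2$.
For each $\varepsilon>0$, the assumptions give $\omega|\nabla U|\le C_\varepsilon+\varepsilon|x|$ and $\omega|x|\le C_\varepsilon+\varepsilon|x|^3$.
Therefore $D_{p,\omega}(\eta,\Pi)=o(\rho)$ as $\rho\to\infty$.
On the other hand, $\W_p(\eta,\Pi)\ge c\rho-\|\ell\|_p$.

\section{Proof of Proposition~\ref{prop:laplace}}

Put $z=R|x|$ and $\varepsilon=\beta R^2\in(0,1]$.
Gr\"onwall's inequality and \eqref{eq:sc} give $\nabla^2U(x)\succeq e^{-z}I_d$.
Integrating twice along the segment from $0$ to $x$ gives
\[
\{U(x)-U(0)\}/\beta\ge(e^{-z}+z-1)/\varepsilon .
\]
For $0<a\le1$ we have $e^{-z}+az\ge a(1-\log a)\ge a(2-a)$, and the outer inequality also holds at $a=0$.
With $a=1-\varepsilon$, it shows that the right-hand side of the display is at least $z-\varepsilon$.
Thus \eqref{eq:hessian} holds with $\alpha=e^{-\varepsilon}$, and Corollary~\ref{cor:hessian} gives \eqref{eq:glm}.

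Now assume that $\nabla^2U\preceq LI_d$, and let $\eta=N(0,I_d)$.
By \eqref{eq:sc}, the operator norm of $\nabla^2U(x)-I_d$ is at most $RL|x|$.
Hence $|s(x)|=|\nabla U(x)-x|\le RL|x|^2/2$.
Also $\omega(x)^2\le e^{L|x|^2/\beta}$.
Therefore
\[
D_{2,\omega}(\eta,\Pi)^2\le\frac{R^2L^2}{4}\int|x|^4e^{L|x|^2/\beta}\dee\eta
=\frac{R^2L^2}{4}\,d(d+2)\,(1-2L/\beta)^{-(d+4)/2},
\]
and $d(d+2)\le(d+1)^2$.

\end{document}
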